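# Proper Agnostic Learning of Functions of Halfspaces via Reweighted Influences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit proper agnostic learning of Boolean functions of $K$ halfspaces, with standard Gaussian examples in $\mathbb R^d$ and arbitrary labels. Tikhonov and Vasilyan achieved excess error $\varepsilon$ in time $d^{O(K^2\log(1/\varepsilon)/\varepsilon^2)}+(K/\varepsilon)^{O(K^3/\varepsilon^{2.5})}$, using logistic regression with ridge and nuclear-norm penalties.

We give a short, elementary proof of their theorem. The learner estimates the low-degree Hermite coefficients of the labels, grows a subspace greedily, and searches inside it. The analysis of the greedy step comes down to two inequalities between integers and their ratios, applied to each Hermite term. The proof also lowers the second term of the run-time to $(K/\varepsilon)^{O(K^2\log(K/\varepsilon)/\varepsilon^2)}$.

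For one halfspace, the same argument gives run-time $d^{O(1/\varepsilon^2)}+(1/\varepsilon)^{O(\log(1/\varepsilon)/\varepsilon^2)}$.

## 1 Introduction

This paper concerns the task of finding a nearly best classifier in a given class when nothing is assumed about the labels.

**Definition 1.1 (Proper agnostic learning).** Let $D$ be a distribution on $\mathbb R^d\times\{\pm1\}$, and put $\mathrm{err}_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. A *proper agnostic learner* for a class $\mathcal F$ receives independent samples from $D$. With probability at least $1-\delta$, it outputs some $h\in\mathcal F$ with
$$\mathrm{err}_D(h)\le\inf_{f\in\mathcal F}\mathrm{err}_D(f)+\varepsilon .$$

For unrestricted $D$, the problem is NP-hard already for halfspaces [GR06, FGKP06]. We take $x$ to be standard Gaussian. In this setting, Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKKTZ21] gave a proper learner for one halfspace. Tikhonov and Vasilyan [TV26] improved its run-time and treated the class $\mathcal C_K$ of all Boolean functions of $K$ halfspaces. We reprove their main theorem by a simpler route, with the bounds in Table 1.

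| Concept class | This work | [TV26] |
|---|---|---|
| Functions of $K$ halfspaces | $d^{O(K^2\log(1/\varepsilon)/\varepsilon^2)}+(K/\varepsilon)^{O(K^2\log(K/\varepsilon)/\varepsilon^2)}$ | $d^{O(K^2\log(1/\varepsilon)/\varepsilon^2)}+(K/\varepsilon)^{O(K^3/\varepsilon^{2.5})}$ |
| Halfspaces | $d^{O(1/\varepsilon^2)}+(1/\varepsilon)^{O(\log(1/\varepsilon)/\varepsilon^2)}$ | $d^{O(1/\varepsilon^2)}+(1/\varepsilon)^{O(1/\varepsilon^{2.5})}$ |

*Table 1: Run-times at constant failure probability.*

**Comparison with improper learning algorithms.** Polynomial regression learns $\mathcal C_K$ improperly in time $d^{O(K^2\log(1/\varepsilon)/\varepsilon^2)}$ [KKMS08, KOS08, PSW26]. Our two terms together never exceed $d^{O(K^2\log(K/\varepsilon)/\varepsilon^2)}$, whatever the relation between $d$ and $\varepsilon$ (Remark 3.9).

**Comparison to computational hardness results.** In high dimension, statistical query algorithms need complexity $d^{\Omega(1/\varepsilon^2)}$ even for one halfspace [DKPZ21]. Like [TV26], we attain this exponent when $K=1$.

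### 1.1 Our Contributions

Write $\mathrm{OPT}_K=\inf_{f\in\mathcal C_K}\mathrm{err}_D(f)$.

**Theorem 1.2 (Proper learning of Boolean functions of halfspaces).** *Let $K\ge1$ and $\varepsilon,\delta\in(0,1/2)$, and let $D$ have $x$-marginal $\mathcal N(0,I_d)$. Algorithm 1 uses $d^{O(K^2\log(1/\varepsilon)/\varepsilon^2)}\log(1/\delta)$ samples and time*
$$\Big(d^{O(K^2\log(1/\varepsilon)/\varepsilon^2)}+(K/\varepsilon)^{O(K^2\log(K/\varepsilon)/\varepsilon^2)}\Big)\log(1/\delta).$$
*Its output $h$ lies in $\mathcal C_K$ and satisfies $\mathrm{err}_D(h)\le\mathrm{OPT}_K+\varepsilon$ with probability at least $1-\delta$.*

Since $\log(K/\varepsilon)=O(K/\sqrt\varepsilon)$, this implies the main theorem of Tikhonov and Vasilyan [TV26, Theorem 1.2]. Section 4 recovers their bound for one halfspace. We do not revisit their separate theorem on intersections.

The proof in [TV26] uses a regularized convex program and a perturbation analysis of its near-minimizers. It also uses Talagrand's inequality for empirical processes, the Gaussian Poincaré inequality, Gaussian surface area, and gradient estimates for approximating polynomials. We need none of these. Our proof of Theorem 1.2 assumes only textbook properties of Hermite polynomials and the inequalities of Chebyshev and Hoeffding.

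### 1.2 Algorithm overview

The learners of [DKKTZ21] and [TV26] share three stages:

1. Fit a polynomial $P$ of degree $k$ to the labels.
2. Extract a subspace $V$ from the large eigenvalues of the influence matrix $\mathbb E[\nabla P\,\nabla P^\top]$.
3. Search exhaustively among classifiers whose normals lie in $V$.

We use plain $L_2$ regression in the first stage. The labels are bounded, so replacing a classifier by an $L_1$-approximating polynomial barely changes its correlation with them. The correlation of that polynomial depends only on the low-degree Hermite coefficients of the labels. Hence the $L_1$ approximation degree is large enough for $k$.

The difficulty is in the second stage. The influence matrix can have trace $k\|P\|_2^2$, which puts a factor $k$ in the bound on $\dim V$. Tikhonov and Vasilyan reduce the dimension with a nuclear-norm penalty. We change the matrix instead.

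Call the degree of a Hermite term in the variables orthogonal to $V$ its *outer degree*. A classifier in $\mathcal C_K$ depends on $V$ and at most $K$ further directions, so it is orthogonal to every term that involves any other direction. A remaining term of outer degree $n$ is counted exactly $n$ times by the influences of those $K$ directions. We may therefore weight it by $1/n$, which gives a matrix $M_V$ (Definition 3.4).

The weights depend on $V$, so we build $V$ one direction at a time. They are the increments of the harmonic numbers, and for this reason the factor $k$ in the dimension bound becomes $1+\ln k$.

> **Algorithm 1: Proper learner for Boolean functions of halfspaces**
>
> **Input:** $K,\varepsilon,\delta$ and samples from $D$. **Output:** a hypothesis in $\mathcal C_K$.
>
> 1. Set $\tau\gets\varepsilon/8$, $k\gets\lceil 2K^2\ln(1/\tau)/\tau^2\rceil$ and $\eta\gets\tau^2/K$.
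> 2. Compute the polynomial $P$ of Proposition 3.1.
> 3. Set $V\gets\{0\}$. While some unit vector $u\perp V$ has $u^\top M_Vu>\eta\|P\|_2^2$, set $V\gets V+\mathrm{span}(u)$ and recompute $M_V$.
> 4. Build the cover $\mathcal H$ of Fact 3.8 for $V$, with $\theta=\tau/K$.
> 5. Draw $N_2=\lceil\tau^{-2}\ln(4\cdot2^{2^K}|\mathcal H|^K/\delta)\rceil$ fresh samples. For each $(h_1,\dots,h_K)\in\mathcal H^K$, let $B$ map each sign pattern to the majority label of the samples having that pattern, breaking ties arbitrarily.
> 6. Return the candidate $B(h_1,\dots,h_K)$ of least empirical error.

### 1.3 Related Work

**Proper learning.** The three stages above, and the averaging of a classifier over discarded directions, are due to [DKKTZ21]. From [TV26] we take the final search and the idea of testing against $S-S_V$, where $S$ is an $L_1$ approximator of bounded $L_2$ norm and $S_V$ is its average. In the query model, [DKKTZ24] reduce dimension using the influence matrix of the smoothed labels.

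**Iterative dimension reduction.** Chen and Meka [CM20] find relevant directions one at a time. Diakonikolas, Iakovidis, Kane and Zarifis [DIKZ25] enlarge a subspace using moments conditioned on it. Our stopping argument is a potential argument in the style of weak regularity [FK99]; see [Sch12] for a related result on concentrating a polynomial on few variables. We are not aware of an earlier use of inverse outer-degree weights with a harmonic potential.

**Polynomial approximation.** The approximators we use are known, and we prove their properties for completeness. Theorem 3.3 is the smoothing-and-truncation construction of [PSW26], also used in [TV26]. Theorem 4.1 uses the mollification of [DKN10], followed by Hermite truncation as in [PSW26, Section 4.2].

## 2 Notation

We assume $d\ge2$, as bounds of the form $d^{O(\cdot)}$ require. Run-times count comparisons and arithmetic operations on reals, including square roots.

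A halfspace is either a constant $\pm1$ or a function $\mathrm{sign}(w\cdot x+t)$ with $\|w\|=1$, where $\mathrm{sign}(0)=1$. Members of $\mathcal C_K$ have the form $B(f_1,\dots,f_K)$, with halfspaces $f_j$ and $B:\{\pm1\}^K\to\{\pm1\}$. Requiring all normals to lie in a subspace $V$ gives the subclass $\mathcal C_{K,V}$.

Inner products and norms of functions refer to $\mathcal N(0,I_d)$. Put $g(x)=\mathbb E[y\mid x]$. Then $|g|\le1$, and every classifier $f$ satisfies
$$\mathrm{err}_D(f)=\tfrac12\big(1-\langle f,g\rangle\big).\tag{2.1}$$
The polynomials of degree at most $k$ form a space $\mathcal P_k$ of dimension $m=\binom{d+k}{k}\le(d+1)^k$. The orthogonal projection of $F$ onto $\mathcal P_k$ is $F^{\le k}$.

Let $H_0,H_1,\dots$ be the normalized Hermite polynomials [OD14, Section 11.2]. For any orthonormal basis $u_1,\dots,u_d$ of $\mathbb R^d$, the products $H_\alpha(x)=\prod_iH_{\alpha_i}(u_i\cdot x)$ form an orthonormal basis of $L_2$. Those with $|\alpha|:=\sum_i\alpha_i\le k$ span $\mathcal P_k$, and
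$$\partial_{u_i}H_\alpha=\sqrt{\alpha_i}\,H_{\alpha-e_i}.\tag{2.2}$$
We call the basis $u_1,\dots,u_d$ *adapted* to $V$ if its first $\dim V$ vectors span $V$.

Write $x_V$ for the orthogonal projection of $x$ onto $V$, and define the average
$$F_V(x)=\mathbb E_{z\sim\mathcal N(0,I_d)}\big[F(x_V+z_{V^\perp})\big].$$
Jensen's inequality gives $\|F_V\|_1\le\|F\|_1$. In an adapted basis, $F\mapsto F_V$ keeps the Hermite terms with $\alpha_i=0$ for all $i>\dim V$ and deletes the others.

## 3 Proper Learning of Boolean Functions of Halfspaces

Throughout, $\tau\in(0,1/2)$. We begin with three standard tools.

**Proposition 3.1 ($L_2$ polynomial regression).** *From $N_1=O(m\log(m/\delta)/\tau^2)$ samples, in time $N_1\cdot\mathrm{poly}(m)$, one can compute $P\in\mathcal P_k$ such that $\|P-g^{\le k}\|_2\le\tau$ with probability at least $1-\delta/2$.*

Appendix A contains the proof.

**Fact 3.2 (Disagreement of thresholds).** *Let $X,X'$ be jointly Gaussian standard normal variables with correlation $\cos\theta$, where $\theta\in[0,\pi]$. For every $t\in\mathbb R$,*
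$$\Pr[\mathrm{sign}(X+t)\ne\mathrm{sign}(X'+t)]\le\theta/\pi .$$

**Theorem 3.3 (Gaussian $L_1$ approximation).** *If $k\ge2K^2\ln(1/\tau)/\tau^2$, then for every $f\in\mathcal C_K$ there is $S\in\mathcal P_k$ with*
$$\|f-S\|_1\le2\tau\qquad\text{and}\qquad\|S\|_2\le1.\tag{3.1}$$

Both are proved in Appendix B.

### 3.1 Reducing to a Low-Dimensional Search Space

**Definition 3.4 (Reweighted influence matrix).** Fix $P\in\mathcal P_k$ and a subspace $V$ of dimension $r$. Expand $P=\sum_\alpha c_\alpha H_\alpha$ in a basis adapted to $V$. The *outer degree* of $\alpha$ is $n(\alpha)=\alpha_{r+1}+\dots+\alpha_d$. Set
$$P^{[n]}=\sum_{\alpha:\,n(\alpha)=n}c_\alpha H_\alpha,\qquad M_V=\sum_{n=1}^k\frac1n\,\mathbb E\big[\nabla P^{[n]}\,(\nabla P^{[n]})^\top\big].$$

The sum $P^{[0]}+\dots+P^{[n]}$ is the orthogonal projection of $P$ onto the polynomials in $\mathcal P_k$ of degree at most $n$ in $x_{V^\perp}$. Hence $P^{[n]}$ and $M_V$ do not depend on which adapted basis is chosen. By (2.2) and orthonormality, in every adapted basis,
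$$u_i^\top M_Vu_i=\sum_{\alpha:\,n(\alpha)\ge1}\frac{\alpha_i}{n(\alpha)}\,c_\alpha^2 .\tag{3.2}$$

We first show that any subspace at which the loop of Algorithm 1 stops contains the normals of a good classifier.

**Theorem 3.5 (Low-dimensional reduction).** *Let $k$ be as in Theorem 3.3, let $\eta=\tau^2/K$, and let $P\in\mathcal P_k$ satisfy $\|P-g^{\le k}\|_2\le\tau$. Suppose that*
$$u^\top M_Vu\le\eta\|P\|_2^2\quad\text{for every unit vector }u\perp V.\tag{3.3}$$
*Then every $f\in\mathcal C_K$ satisfies $\langle f-f_V,g\rangle\le7\tau$. As a result, some $h\in\mathcal C_{K,V}$ has $\mathrm{err}_D(h)\le\mathrm{err}_D(f)+4\tau$.*

The reason is that adding $K$ directions to $V$ reveals very little more of $P$.

**Lemma 3.6 (Extending the subspace).** *Assume (3.3). If $U\supseteq V$ is a subspace with $\dim U\le\dim V+K$, then $\|P_U-P_V\|_2^2\le K\eta\|P\|_2^2$.*

*Proof.* Let $r=\dim V$ and $s=\dim U$, and choose a basis adapted to both subspaces. The polynomial $P_U-P_V$ consists of the terms of $P$ with $\alpha_{r+1}+\dots+\alpha_s=n(\alpha)\ge1$. In the first sum below, these terms have weight one and all others have nonnegative weight. So (3.2) and (3.3) give
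$$\|P_U-P_V\|_2^2\le\sum_{\alpha:\,n(\alpha)\ge1}\frac{\alpha_{r+1}+\dots+\alpha_s}{n(\alpha)}\,c_\alpha^2=\sum_{i=r+1}^su_i^\top M_Vu_i\le K\eta\|P\|_2^2.\qquad\square$$

*Proof of Theorem 3.5.* Let $U$ be the span of $V$ and the normals of $f$, and define $\Pi F=F_U-F_V$. Since $f_U=f$, we have $\Pi f=f-f_V$.

In a basis adapted to $V$ and $U$, the map $\Pi$ keeps some Hermite terms and deletes the rest. It is therefore an orthogonal projection that maps $\mathcal P_k$ into itself. It also satisfies $\|\Pi F\|_1\le2\|F\|_1$. Since $\|P\|_2\le\|g\|_2+\tau\le2$, Lemma 3.6 gives $\|\Pi P\|_2\le2\tau$.

Take $S$ as in (3.1). Because $\Pi S\in\mathcal P_k$, we have $\langle\Pi S,g\rangle=\langle\Pi S,g^{\le k}\rangle$. Using $|g|\le1$ and Cauchy–Schwarz,
$$\begin{aligned}
\langle f-f_V,g\rangle&=\langle\Pi(f-S),g\rangle+\langle\Pi S,\,g^{\le k}-P\rangle+\langle S,\Pi P\rangle\\
&\le2\|f-S\|_1+\|g^{\le k}-P\|_2+\|\Pi P\|_2\\
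&\le4\tau+\tau+2\tau=7\tau .
\end{aligned}$$

For the second claim, write $f_V=\mathbb E_z[h_z]$ with $h_z(x)=f(x_V+z_{V^\perp})$. Fixing $z$ turns $\mathrm{sign}(w\cdot x+t)$ into $\mathrm{sign}(w_V\cdot x+t+w\cdot z_{V^\perp})$, which is constant or has its normal in $V$. Thus $h_z\in\mathcal C_{K,V}$. Some $z$ satisfies $\langle h_z,g\rangle\ge\langle f_V,g\rangle\ge\langle f,g\rangle-7\tau$, and (2.1) finishes the proof. $\square$

### 3.2 Finite Search in the Reduced Subspace

We next show that the loop stops early.

**Lemma 3.7 (Dimension bound).** *For every $P\in\mathcal P_k$, Step 3 of Algorithm 1 ends with $\dim V\le(1+\ln k)/\eta$.*

*Proof.* If $P=0$, no direction is added, so assume $P\neq0$. Let $L(n)=1+\frac12+\dots+\frac1n$, with $L(0)=0$. In the notation of Definition 3.4, put
$$\Phi(V)=\sum_nL(n)\,\|P^{[n]}\|_2^2=\sum_\alpha L(n(\alpha))\,c_\alpha^2 .$$
This does not depend on the adapted basis, and $0\le\Phi(V)\le(1+\ln k)\|P\|_2^2$.

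Suppose the loop passes from $V$, of dimension $r$, to $V'=V+\mathrm{span}(u)$. Choose a basis adapted to $V$ with $u_{r+1}=u$. It is also adapted to $V'$, and the outer degree of $\alpha$ drops from $n(\alpha)$ to $n(\alpha)-\alpha_{r+1}$. For integers $0\le a\le n$ with $n\ge1$, the difference $L(n)-L(n-a)$ is a sum of $a$ terms, each at least $1/n$. Hence, by (3.2),
$$\Phi(V)-\Phi(V')\ge\sum_{\alpha:\,n(\alpha)\ge1}\frac{\alpha_{r+1}}{n(\alpha)}\,c_\alpha^2=u^\top M_Vu>\eta\|P\|_2^2 .$$
Such a drop can occur at most $(1+\ln k)/\eta$ times. $\square$

Inside $V$ we search over a grid.

**Fact 3.8 (Covering halfspaces).** *Let $\dim V=r$ and $\theta\in(0,1/2)$. There is an explicit set $\mathcal H$ of at most $((r+1)/\theta)^{O(r+1)}$ halfspaces with normals in $V$ such that every halfspace with normal in $V$, and each constant, disagrees with some member of $\mathcal H$ with probability at most $\theta$.*

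*Proof.* Include both constants, which suffices if $r=0$. Otherwise identify $V$ with $\mathbb R^r$. Use as normals the normalized nonzero points of $(\theta/r)\mathbb Z^r\cap[-1,1]^r$, and as thresholds the points of $\theta\mathbb Z\cap[-1/\theta,1/\theta]$.

Consider $\mathrm{sign}(w\cdot x+t)$. If $|t|>1/\theta$, it differs from a constant with probability at most $\theta^2$, by Chebyshev's inequality. Otherwise round $t$ and the coordinates of $w$ toward zero in their grids. Rounding $t$ changes the value with probability at most $\theta/\sqrt{2\pi}\le\theta/2$. Rounding $w$ moves it by at most $\theta$, so its direction turns by at most $\arcsin\theta\le\pi\theta/2$. By Fact 3.2, this adds at most $\theta/2$. $\square$

We can now prove the main theorem.

*Proof of Theorem 1.2.* **Error.** With probability at least $1-\delta/2$, Step 2 gives $\|P-g^{\le k}\|_2\le\tau$. Condition on such a $P$. The final subspace $V$ satisfies (3.3). Let
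$$\mathcal G=\big\{B(h_1,\dots,h_K):\ h_1,\dots,h_K\in\mathcal H,\ B:\{\pm1\}^K\to\{\pm1\}\big\}\subseteq\mathcal C_K .$$
Given $f\in\mathcal C_K$, take $h\in\mathcal C_{K,V}$ from Theorem 3.5 and replace each of its halfspaces by a nearby member of $\mathcal H$. By a union bound, the error grows by at most $K\theta=\tau$. Taking the infimum over $f$ shows that some member of $\mathcal G$ has error at most $\mathrm{OPT}_K+5\tau$.

We have $|\mathcal G|\le2^{2^K}|\mathcal H|^K$. By Hoeffding's inequality and the choice of $N_2$, with probability at least $1-\delta/2$ every member of $\mathcal G$ has empirical error within $\tau$ of its true error. For a fixed tuple, majority vote minimizes the number of mistakes on each sign pattern. Steps 5 and 6 therefore minimize empirical error over all of $\mathcal G$. So, with probability at least $1-\delta$ overall, the output has error at most $\mathrm{OPT}_K+7\tau\le\mathrm{OPT}_K+\varepsilon$.

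**Samples.** We have $k=O(K^2\log(1/\varepsilon)/\varepsilon^2)$. Lemma 3.7 and Fact 3.8 give
$$r:=\dim V=O\!\left(\frac{K\log(K/\varepsilon)}{\varepsilon^2}\right),\qquad|\mathcal H|\le(K/\varepsilon)^{O(r+1)} .$$
Hence $N_2\le2^K\,\mathrm{poly}(K/\varepsilon)\log(1/\delta)$. Each of $m$, $2^K$ and $K/\varepsilon$ is at most $d^{O(k)}$, so $N_1+N_2\le d^{O(k)}\log(1/\delta)$.

**Time.** Step 2 takes time $d^{O(k)}\log(1/\delta)$. Step 3 has at most $d+1$ rounds, each costing $\mathrm{poly}(m)=d^{O(k)}$ operations:

- Gram–Schmidt gives an adapted basis.
- We substitute the new coordinates into the at most $m$ monomials of $P$ and multiply out. Converting between monomial and Hermite coefficients is a triangular linear system of size $m$. Then (2.2) gives $M_V$.
- Symmetric Gaussian elimination diagonalizes the quadratic form $u^\top M_Vu-\eta\|P\|_2^2\|u\|^2$ on $V^\perp$. This either finds a vector where the form is positive or shows that none exists.

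Projecting the fresh samples onto $V$ costs $N_2\,\mathrm{poly}(d)$. After that, each tuple costs $O(K(r+1)N_2+2^K)$, so the search takes time
$$(K/\varepsilon)^{O(K(r+1))}\log(1/\delta).\tag{3.4}$$
Substituting the bound on $r$ completes the proof. $\square$

**Remark 3.9.** The total time is always at most $d^{O(K^2\log(K/\varepsilon)/\varepsilon^2)}\log(1/\delta)$. For $d\ge K/\varepsilon$, this is immediate from Theorem 1.2. For $d<K/\varepsilon$, use $r\le d<K/\varepsilon$ in (3.4).

## 4 Proper Learning of Halfspaces

For one halfspace, the logarithm in the approximation degree can be removed.

**Theorem 4.1 (Gaussian $L_1$ approximation for a halfspace).** *There is an absolute constant $C$ such that, if $k\ge C/\tau^2$, then every halfspace $f$ has an approximator $S\in\mathcal P_k$ satisfying (3.1).*

Appendix C contains the proof.

**Theorem 4.2 (Proper learning of halfspaces).** *Under Gaussian marginals, and for $\varepsilon,\delta\in(0,1/2)$, halfspaces have a proper agnostic learner that uses $d^{O(1/\varepsilon^2)}\log(1/\delta)$ samples and time*
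$$\Big(d^{O(1/\varepsilon^2)}+(1/\varepsilon)^{O(\log(1/\varepsilon)/\varepsilon^2)}\Big)\log(1/\delta).$$

*Proof.* Run Algorithm 1 with $K=1$ and $k=\lceil C/\tau^2\rceil$. The error analysis in Section 3 used the size of $k$ only to obtain (3.1), which Theorem 4.1 now supplies. The resource bounds follow as before, with $r=O(\log(1/\varepsilon)/\varepsilon^2)$. The output $B(h_1)$ is a constant, $h_1$ or $-h_1$, and $-h_1$ agrees almost everywhere with a halfspace. $\square$

## A Polynomial Regression

*Proof of Proposition 3.1.* Work in the standard basis and fix $\alpha$ with $|\alpha|\le k$. The variable $yH_\alpha(x)$ has mean $\langle g,H_\alpha\rangle$ and second moment $1$. By Chebyshev's inequality, its average over $\lceil4m/\tau^2\rceil$ samples is within $\tau/\sqrt m$ of the mean with probability at least $3/4$. By Hoeffding's inequality, the median $c_\alpha$ of $O(\log(m/\delta))$ independent such averages has this accuracy with probability at least $1-\delta/(2m)$.

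Use the same samples for all $\alpha$, and output $P=\sum_{|\alpha|\le k}c_\alpha H_\alpha$. A union bound and Parseval's identity give the error guarantee. Each sample is processed in time $\mathrm{poly}(m)$, and medians are found in linear time. $\square$

## B Ornstein–Uhlenbeck Smoothing

*Proof of Fact 3.2.* In polar coordinates, $(X,X')$ is distributed as $(R\cos\varphi,\,R\cos(\varphi-\theta))$, with $\varphi$ uniform on the circle and independent of $R$. Given $R$, the set $\{\psi:R\cos\psi+t\ge0\}$ is an arc, possibly empty or the whole circle. The signs can differ only if one of its at most two endpoints lies in $[\varphi-\theta,\varphi]$. This has probability at most $2\cdot\theta/(2\pi)$. $\square$

*Proof of Theorem 3.3.* Put $\theta=\tau/K$ and $\rho=\cos\theta$, so that $0<\rho\le e^{-\theta^2/2}$. Let $x'=\rho x+\sqrt{1-\rho^2}\,z$, where $z$ is an independent standard Gaussian. The Ornstein–Uhlenbeck operator $T_\rho f(x)=\mathbb E[f(x')\mid x]$ multiplies $H_\alpha$ by $\rho^{|\alpha|}$ [OD14, Section 11.2].

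Applying Fact 3.2 to each of the $K$ halfspaces of $f$ gives
$$\|f-T_\rho f\|_1\le2\Pr[f(x)\ne f(x')]\le2K\theta/\pi\le\tau .$$
Let $S=(T_\rho f)^{\le k}$. By Parseval's identity, $\|S\|_2\le\|f\|_2=1$ and
$$\|T_\rho f-S\|_1\le\|T_\rho f-S\|_2\le\rho^k\le e^{-k\theta^2/2}\le\tau .$$
The triangle inequality gives (3.1). $\square$

## C FT-Mollification

This appendix is needed only for Section 4.

*Proof of Theorem 4.1.* Constants are trivial, so it suffices to treat $f(x)=\mathrm{sign}(x+t)$ in one variable. Let $Z$ have density $p(z)$ proportional to $(\sin(z/4)/z)^4$. Then $\mathbb E|Z|$ is a finite absolute constant. The characteristic function of $Z$ is a multiple of the fourfold convolution of the indicator of $[-1/4,1/4]$, so it vanishes outside $[-1,1]$. It has modulus at most $1$, so Fourier inversion gives $|p^{(j)}|\le1/\pi$ for all $j\ge0$.

Set $\sigma=\tau/\mathbb E|Z|$ and
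$$F(x)=\mathbb E_Z[f(x-\sigma Z)]=2\Pr[Z\le(x+t)/\sigma]-1 .$$
Then $|F^{(j)}|\le\sigma^{-j}$ for all $j\ge0$. The Gaussian density is at most $1/\sqrt{2\pi}$, so $\|f-F\|_1\le2\sigma\,\mathbb E|Z|/\sqrt{2\pi}\le\tau$.

Gaussian integration by parts gives $\langle F,H_j\rangle=\mathbb E[F^{(j)}]/\sqrt{j!}$. Using $j!\ge(j/e)^j$, for $k\ge\max\{2e/\sigma^2,\,1/\tau^2\}$ we obtain
$$\|F-F^{\le k}\|_2^2\le\sum_{j>k}\Big(\frac{e}{\sigma^2j}\Big)^j\le2^{-k}\le\tau^2 .$$
Thus $S=F^{\le k}$ satisfies $\|f-S\|_1\le2\tau$ and $\|S\|_2\le\|F\|_2\le1$. $\square$
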